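# Budget-free Active Learning on Finite Bayesian Models: A Sharp Worst-Case Factor of Four in the Error Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active learning by a weighted mean objective cost of uncertainty (MOCU) looks one step ahead and does not use the labeling budget. The weighting was introduced to make learning efficient in both the short and the long run, but the accompanying theorem gives only convergence. We ask how much such a learner must lose against the Bayes-optimal policy, which knows the budget and plans all its queries. We consider finite models with repeatable queries, and measure the exponential decay rate of the probability that the excess classification error exceeds a tolerance $\varepsilon$. For $\varepsilon=0$, this is the decay rate of the expected MOCU. We first show that suitable concave weighted MOCUs approach the best exponent of any budget-free learner. We then show that this exponent is at least one quarter of the Bayes-optimal one. Our main result is that one quarter cannot be improved by any budget-free learner, whatever its look-ahead, randomization or computing power. This holds for binary classification at every $\varepsilon\in(0,1)$, and for multi-class classification with tied optimal labels at $\varepsilon=0$. Our weights are defined by dynamic programming, and we do not claim that they can be computed efficiently.

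## 1 INTRODUCTION

A Bayesian active learner often has to choose queries without knowing when labeling will end. Most acquisition functions are therefore *budget-free*: they depend on the current posterior, and not on the number of labels that remain. Expected Loss Reduction (ELR) is the basic example (Roy & McCallum, 2001). Zhao et al. (2021a) observed that ELR greedily reduces MOCU (Yoon et al., 2013), and that it can stall because MOCU is piecewise linear. They proposed a concave weighted MOCU and proved its convergence on finite binary models. Their aim was a single rule that is efficient both early and late, although they noted that the choice of their weighting parameter depends on the budget. This leaves open whether any weighting can be efficient at all budgets.

Other results on concave uncertainty functions, which go back to DeGroot (1962), establish consistency (Bect et al., 2019; Zhao et al., 2021b; Tan et al., 2021). Competitive guarantees for greedy rules on finite models lose factors that depend on the model size, the prior or the noise (Golovin et al., 2010; Chen et al., 2017; Gan et al., 2021). Mussmann (2026) analyzes the myopic rule for linear regression. These results do not separate the loss due to looking one step ahead from the loss due to not knowing the budget.

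The closest earlier work concerns error exponents and scheduling. With two hypotheses, repeating one query attains the optimal exponent, so the budget is not needed (Hayashi, 2009; Nitinawarat et al., 2013). For Gaussian best arm identification, Komiyama et al. (2025) give a budget-free algorithm within a constant factor of the minimax exponent. In general, one can restart a fixed-budget procedure with doubled budgets and lose a factor of four (Russell & Zilberstein, 1991). This factor is optimal for deterministic schedules of a black box that can only be restarted (Zilberstein et al., 2003). That lower bound does not apply to an active learner, which keeps all its labels, can revise any part of its plan, and eventually has time to query every point of a finite pool many times. We show that in the worst case these advantages do not reduce the factor.

We make four contributions, all for finite models with repeatable queries.

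1. We show that the weighting of Zhao et al. (2021a) can have an arbitrarily small fraction of the exponent of random sampling (Proposition 1).
2. We prove that, over all concave weightings, one-step look-ahead approaches the best exponent of any budget-free learner (Theorem 1).
3. We prove that some weighting attains more than one quarter of the Bayes-optimal exponent, whenever the latter is positive and finite (Theorem 2).
4. We prove that no larger fraction can be guaranteed by any budget-free learner, either for binary labels with a positive tolerance, or for multi-class labels with ties and zero tolerance (Theorem 3).

The last result is the main one. The lower bound uses the possibility that several classifiers are acceptable under the same parameter. We do not claim that one quarter is sharp when the tolerance is zero and all optimal labels are unique.

## 2 BACKGROUND

**Optimal Bayesian classifier.** A *finite model* consists of a finite pool $\mathcal X$, a finite label set $\mathcal Y$, a finite parameter set $\Theta$, likelihoods $p(y|x,\theta)$, a test distribution $p(x')$ on $\mathcal X$, and a prior $\pi^0$ of full support. The excess error of a classifier $\psi:\mathcal X\to\mathcal Y$ is

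$$\Delta(\theta,\psi)=\mathbb E_{p(x')}\big[\max_y p(y|x',\theta)-p(\psi(x')|x',\theta)\big].$$

For a tolerance $\varepsilon\in[0,1)$, define

$$r(\theta,\psi)=\max\{\Delta(\theta,\psi)-\varepsilon,\,0\},\qquad \mathcal M(\pi)=\min_\psi\sum_\theta\pi(\theta)\,r(\theta,\psi).\tag{1}$$

For $\varepsilon=0$, $\mathcal M$ is MOCU and the minimizer is the optimal Bayesian classifier (OBC) (Dalton & Dougherty, 2013). We call $\psi$ *bad* for $\theta$ if $r(\theta,\psi)>0$. Let $c_0$ be the smallest positive value of $\pi^0(\theta)r(\theta,\psi)$, with $c_0=1$ if there is none.

**Active learning.** A *learner* $\sigma$ assigns a distribution over the next query to every finite history of queries and labels. Given $\theta$, each query $x$ returns a fresh label drawn from $p(\cdot|x,\theta)$. Points may be queried repeatedly, as in the convergence theorem of Zhao et al. (2021a). Let $\pi^n$ be the posterior after $n$ queries, starting from a prior $\pi$, and put

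$$R_n(\sigma,\pi)=\mathbb E[\mathcal M(\pi^n)],\qquad R_n(\sigma)=R_n(\sigma,\pi^0),\qquad R_n^*=\min_\sigma R_n(\sigma).$$

Thus $R_n^*$ is the risk of the Bayes-optimal policy for the known budget $n$.

## 3 BUDGET-FREE ACTIVE LEARNING

### 3.1 ERROR EXPONENTS

A *weighted MOCU* is a function $\mathcal M^w(\pi)=w(\pi)\mathcal M(\pi)$ with $w(\pi)>0$. Positive weights that also depend on the test point and the parameter, as in Zhao et al. (2021a), give functions of this form. A learner is *greedy* for $\mathcal M^w$ if it always maximizes

$$U^w(x;\pi)=\mathcal M^w(\pi)-\mathbb E_{p(y|x)}\big[\mathcal M^w(\pi(\cdot|x,y))\big].\tag{2}$$

The exponent of a learner is $E(\sigma)=\liminf_n-\frac1n\ln R_n(\sigma)$, where $-\ln0=\infty$. We compare three quantities:

$$E^{w}=\sup_{\text{concave }\mathcal M^w}\ \inf_{\sigma\text{ greedy for }\mathcal M^w}E(\sigma),\qquad E^{\rm free}=\sup_\sigma E(\sigma),\qquad E^*=\liminf_n-\tfrac1n\ln R_n^*.$$

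Clearly $E^w\le E^{\rm free}\le E^*$. The first gap measures the loss from one-step look-ahead, and the second measures the loss from not knowing the budget. Since $r$ takes finitely many values, the exponents are unchanged if the risk is replaced by the probability that $\Delta>\varepsilon$.

### 3.2 ANALYSIS OF THE EXISTING WEIGHTING

For $\varepsilon=0$, let $K(x',\pi)=\mathbb E_\pi[\max_yp(y|x',\theta)]-\max_yp(y|x')$. Zhao et al. (2021a) use

$$\mathcal M^w(\pi)=\mathbb E_{p(x')}\big[(1-cK(x',\pi))K(x',\pi)\big],\qquad 0<c\le1.\tag{3}$$

When the OBC cannot change in one step, (3) rewards the variance of the updated $K$. A query can have a large variance because of a very rare label, while usually providing almost no evidence. The following result, proved in Appendix B, shows the consequence.

**Proposition 1** *Let $\varepsilon=0$ and $0<\xi<1/2$. There is a binary model with two parameters and two points on which uniform random sampling has exponent at least $1/40$, whereas every greedy learner for (3), with any $c\in(0,1]$, has exponent at most $-\ln(1-\xi)$.*

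A guarantee on the rate therefore needs a different weighting.

### 3.3 WEIGHTED MOCU WITH A RATE GUARANTEE

For $\gamma\ge0$, define

$$\Phi_\gamma(\pi)=\inf_\sigma\sum_{t\ge0}\gamma^tR_t(\sigma,\pi).\tag{4}$$

At $\gamma=0$ this is $\mathcal M$. Values $\gamma>1$ make late errors more expensive than early ones. The next lemma is a standard dynamic programming argument (cf. Smallwood & Sondik, 1973), used here with growing weights. Appendix A contains the proofs of all the lemmas.

**Lemma 1** *If $0<\gamma<\exp(E^{\rm free})$, then $\Phi_\gamma$ is a bounded concave weighted MOCU, and*

$$\Phi_\gamma(\pi)=\mathcal M(\pi)+\gamma\min_x\mathbb E_{p(y|x)}\big[\Phi_\gamma(\pi(\cdot|x,y))\big].\tag{5}$$

In particular, $\Phi_\gamma$ vanishes as soon as the remaining uncertainty is irrelevant to the objective.

**Theorem 1** *Consider any finite model and any $\varepsilon\in[0,1)$. If $0<\gamma<\exp(E^{\rm free})$, every greedy learner $\sigma$ for $\Phi_\gamma$ satisfies*

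$$R_n(\sigma)\le\gamma^{-n}\Phi_\gamma(\pi^0)\quad\text{for all }n\ge0.$$

*Consequently $E^w=E^{\rm free}$.*

**Proof.** A maximizer of (2) attains the minimum in (5). Hence, given the first $n$ observations, the expectation of $\Phi_\gamma(\pi^{n+1})$ is at most $\Phi_\gamma(\pi^n)/\gamma$. Iterating and using $\mathcal M\le\Phi_\gamma$ gives the bound. Letting $\ln\gamma$ increase to $E^{\rm free}$ gives $E^w\ge E^{\rm free}$. ∎

It remains to compare $E^{\rm free}$ with $E^*$. We refine the doubling schedule by letting its rounds vote, with weights equal to their lengths.

**Lemma 2** *Let $m\ge1$ and $\delta=8^{-m}$. Divide time into rounds, where round $k$ ends at time $T_k$ and then returns one of $m$ classifiers. Let $V_k$ be the largest total length of those rounds among the first $k$ that returned the same classifier. Set $T_0=0$, $T_1=1$ and $T_{k+1}=\lceil(4-\delta)V_k\rceil$. Whatever the rounds return, $\frac32T_k\le T_{k+1}\le4T_k$ for every $k\ge1$.*

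The rounds thus grow geometrically, and the leading classifier always has the votes of more than a quarter of the elapsed time.

**Theorem 2** *Consider any finite model and any $\varepsilon\in[0,1)$, and let $m=|\mathcal Y|^{|\mathcal X|}$. Then*

$$E^w=E^{\rm free}\ge\frac{E^*}{4-8^{-m}}.$$

*If $0<E^*<\infty$, there is a concave weighted MOCU all of whose greedy learners have exponent greater than $E^*/4$.*

**Proof.** We may assume $E^*>0$. Use the schedule of Lemma 2. In a round of length $T$, run the Bayes-optimal policy for budget $T$ from the prior $\pi^0$, using only the labels of that round, and return its minimizer in (1).

Fix $0<E<E^*$. Under any $\theta$, a round of length $T$ returns a bad classifier with probability at most $R_T^*/c_0\le Ce^{-ET}$, where $C\ge1$ does not depend on $T$.

Suppose $T_k\le n<T_{k+1}$. Then $V_k>n/(4-\delta)$, and Lemma 2 gives $k\le k_n:=1+\lfloor\log_{3/2}n\rfloor$. A sequence of $k$ returned classifiers determines $T_1,\dots,T_{k+1}$. If its leading classifier is bad for $\theta$, then multiplying the conditional probabilities of the rounds shows that the sequence has probability at most $C^ke^{-EV_k}$. Summing over sequences, the leader at time $n$ is bad with probability at most

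$$k_n(mC)^{k_n}e^{-En/(4-\delta)}.$$

The prefactor is polynomial in $n$. Since $r\le1$ and the minimizer in (1) does at least as well as the leader, this also bounds $R_n$. Let $E$ increase to $E^*$ and apply Theorem 1. ∎

These two proofs use only that $r$ is a nonnegative cost on a finite set of $m$ decisions, scaled to be at most one. They apply equally to finite Bayesian experimental design with such costs.

## 4 WORST-CASE MODELS

We now show that the factor four is sharp. We first study a deterministic game, and then realize it by classification models. The difference between winning such a game at one prescribed time and at all large times is that between weak approachability and approachability (Blackwell, 1956; Vieille, 1992). The proofs do not use results from that theory.

**A game on a tree.** Fix an integer $d\ge2$ and set

$$Q=4d(d+1),\qquad b=(d+1)Q,\qquad \alpha=\frac{d}{(d+1)^3Q},\qquad\beta=\frac{d+1}{4d^3Q},\qquad\Lambda=(4d)^{Q+1}.$$

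Note that

$$\alpha/\beta=4\big(d/(d+1)\big)^4\longrightarrow4\quad\text{as }d\to\infty.\tag{6}$$

The tree has levels $0,\dots,d+1$. Each node on levels $0,\dots,d$ owns $b$ *coins*, and has one child for every vector $(a_z)\in\{0,\dots,d\}^b$ indexed by these coins.

A *hypothesis* is a triple $h=(z,y,a)$, where $z$ is a coin, $y$ is a bit and $a\in\{1,\dots,d\}$. It will mean that $z$ rarely shows $y$. Let $H$ be the set of hypotheses. The child indexed by $(a_z)$ *excludes* the following hypotheses, for each coin $z$ of its parent:

- $(z,1,a_z)$, if $a_z>0$;
- $(z,0,d-a_z)$, if $a_z<d$.

For a leaf $v$, let $H(v)$ be the set of hypotheses excluded along the path to $v$. Every hypothesis lies outside $H(v)$ for some leaf $v$, since only one value of $a_z$ excludes it.

At each step, a player queries a coin and an adversary answers with a bit. The player may also pass, which uses one step. Let $N_t(z,y)$ count the answers $y$ at coin $z$ during the first $t$ steps. Define the evidence against a hypothesis, and the player's score, by

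$$\ell_t(z,y,a)=\frac da\,N_t(z,y),\qquad S_t=\max_{\text{leaves }v}\ \min_{h\in H(v)}\ell_t(h).\tag{7}$$

**Lemma 3** *For every $n\ge(d+1)b$, a player who knows $n$ can ensure $S_n\ge\alpha n-1$.*

This player descends the tree once and spends the same time on each level.

**Lemma 4** *For every $n\ge1$, the adversary has a deterministic rule that ensures, against every sequence of queries, that $S_t<\beta t$ for some integer $t\in[n,\Lambda n]$.*

This is the central step. The adversary stops further evidence from accumulating for any node on which the player relies, and so forces changes of path. The player may keep any upper part of a path, or return to an earlier branch. A potential argument shows that no such combination of partial restarts sustains the score $\beta t$.

**From the game to classification.** A finite model *realizes the game* with constants $\lambda\ge1$ and $\kappa\in(0,1]$ if its pool contains the coins, and there is a map $\theta\mapsto h(\theta)$ from $\Theta$ onto $H$ with the following properties.

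- **(R1)** There is a map from labels to bits such that, if $h(\theta)=(z,y,a)$, a label of $z$ maps to $y$ with probability at most $2e^{-\lambda d/a}$ under $\theta$.
- **(R2)** For every $x\in\mathcal X$ and every bit $y$, there is a distribution $q_{x,y}$ on $\mathcal Y$ such that $p(\cdot|x,\theta)\ge\kappa e^{-\lambda d/a}q_{x,y}(\cdot)$ when $h(\theta)=(x,y,a)$, and $p(\cdot|x,\theta)\ge\kappa q_{x,y}(\cdot)$ for all other $\theta$.
- **(R3)** For every leaf $v$, some classifier $\psi_v$ is bad only for parameters with $h(\theta)\in H(v)$.
- **(R4)** For every classifier $\psi$, there is a leaf $v$ such that, for each $h\in H(v)$, $\psi$ is bad for some $\theta$ with $h(\theta)=h$.

**Lemma 5** *If a model realizes the game, then for $n\ge(d+1)b$,*

$$R_n^*\le e^{\lambda}\exp\{-(\lambda\alpha-\ln4)n\}.\tag{8}$$

*Moreover, for every learner $\sigma$ and every $n\ge1$, some $t\in[n,\Lambda n]$ satisfies*

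$$R_t(\sigma)\ge\frac{c_0}{\Lambda t}\exp\{-(\lambda\beta+\ln(1/\kappa))t\}.\tag{9}$$

It therefore suffices to realize the game for arbitrarily large $\lambda$, with $\kappa$ independent of $\lambda$. We give two constructions, both with a uniform prior. Let $N$ be the number of leaves, and let $N_h\ge1$ be the number of leaves $v$ with $h\notin H(v)$. In both constructions, coins generate bits as follows. Under $h=(z,y,a)$, coin $z$ shows $y$ with probability $e^{-\lambda d/a}$, and every other coin shows $1$ with probability $2/3$.

**Binary classification with a positive tolerance.** Fix $\varepsilon\in(0,1)$. Let $\Theta=H\times\{-1,1\}$, with $h(\theta)$ the first coordinate. The pool consists of the coins, one point $x_v$ for each leaf $v$, and one further point $x_*$. The label of a coin is its bit. For $\theta=(h,s)$, set

$$p(1|x_v,\theta)=\begin{cases}\frac14,&h\in H(v),\\[2pt] \frac12+\frac1{4N_h},&h\notin H(v),\end{cases}\qquad p(1|x_*,\theta)=\frac{1+s\mu}{2}.$$

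Each $x_v$ has test mass $\omega$, the coins share the mass $\omega/(4N)$ equally, and $x_*$ has the remaining mass $\omega_*$. Define $\mu$ by

$$\omega_*\mu=\varepsilon-\frac\omega2+\frac{\omega}{4N}.$$

As $\omega\to0$ we have $\omega_*\to1$ and $\mu\to\varepsilon$. Fix $\omega>0$ small enough that $\omega_*>0$ and $0<\mu<1$.

Property (R1) is immediate. Property (R2) holds with $q_{x,y}$ the point mass at $y$ and $\kappa=\min\{1/4,(1-\mu)/2\}$.

For (R3), let $\psi_v$ predict $1$ at $x_v$ and $0$ elsewhere. If $h\notin H(v)$, then $\psi_v$ errs at $N_h-1$ leaf points, each of which contributes $\omega/(2N_h)$ to the excess error. Hence

$$\Delta(\theta,\psi_v)\le\frac\omega2\Big(1-\frac1N\Big)+\frac\omega{4N}+\omega_*\mu=\varepsilon.$$

For (R4), take a leaf $v$ with $\psi(x_v)=1$ if there is one, and any leaf otherwise. Let $h\in H(v)$. In the first case, $x_v$ alone contributes $\omega/2$. In the second case, the $N_h$ leaf points with optimal label $1$ together contribute $\omega/2$. Choose $s$ so that $\psi$ errs at $x_*$. Then $\Delta((h,s),\psi)\ge\omega/2+\omega_*\mu>\varepsilon$.

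**Multi-class classification with zero tolerance.** Let $\varepsilon=0$ and $\Theta=H$. The pool consists of the coins and one point $x_0$, and the test distribution is uniform. Put $\eta=e^{-\lambda d}$ and fix an integer $J>1/\eta$. The labels are the $N$ leaves, a symbol $\bot$, and $J$ copies of each bit.

A coin returns $\bot$ with probability $\eta$. Otherwise it generates its bit and returns a uniformly chosen copy of it. Each copy has probability at most $1/J<\eta$, so $\bot$ is the optimal label of every coin under every parameter. The point $x_0$ returns a leaf, with

$$p(v|x_0,h)=\frac{1+\mathbb 1\{h\notin H(v)\}}{N+N_h}.$$

Map each copy to its bit and all other labels to $0$. Then (R1) holds because $\eta\le e^{-\lambda d/a}$. For (R2), let $q_{z,y}$ be uniform on the copies of $y$, let $q_{x_0,y}$ be uniform on the leaves, and take $\kappa=1/6$.

The optimal labels at $x_0$ under $h$ are exactly the leaves $v$ with $h\notin H(v)$. Thus (R3) holds when $\psi_v$ predicts $v$ at $x_0$ and $\bot$ at the coins. For (R4), take $v=\psi(x_0)$ if this label is a leaf. Otherwise $\psi$ is bad for every parameter, and any leaf will do.

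We can now prove the main result.

**Theorem 3** *Let $1\le\rho<4$. Each of the following settings contains a finite model with $0<E^*<\infty$ and $E^{\rm free}<E^*/\rho$:*

*(a) binary labels and any prescribed tolerance $\varepsilon\in(0,1)$, with all label probabilities in $(0,1)\setminus\{1/2\}$;*

*(b) multi-class labels and $\varepsilon=0$, with tied optimal labels at one point and a number of classes that depends on $\rho$.*

*The prior is uniform and the test distribution has full support. Moreover, there are constants $\Lambda$ and $n_0$ such that, for every learner $\sigma$ and every $n\ge n_0$, some $t\in[n,\Lambda n]$ satisfies*

$$R_t(\sigma)>R^*_{\lfloor t/\rho\rfloor}.\tag{10}$$

*Consequently, in each setting, the infimum of $E^w/E^*=E^{\rm free}/E^*$ over finite models with $0<E^*<\infty$ is exactly $1/4$, and it is not attained.*

**Proof.** By (6), choose $d$ with $\alpha>\rho\beta$. In both constructions $\kappa$ is independent of $\lambda$, so we can choose $\lambda\ge1$ with

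$$\lambda\alpha-\ln4>\rho\big(\lambda\beta+\ln(1/\kappa)\big).\tag{11}$$

Lemma 5 gives $E^*\ge\lambda\alpha-\ln4>0$ and $E^{\rm free}\le\lambda\beta+\ln(1/\kappa)$. Hence $E^{\rm free}<E^*/\rho$, and $E^*$ is finite by Theorem 2.

By (11), the right side of (9) exceeds the right side of (8) at budget $\lfloor t/\rho\rfloor$ for all large $t$. The threshold does not depend on $\sigma$, which proves (10). The last assertion follows by letting $\rho$ increase to $4$ and applying Theorem 2. ∎

By (10), the loss occurs even when the budget is known to within the constant factor $\Lambda$. At some budget in that range, the learner does worse than a Bayes-optimal policy given only a $1/\rho$ fraction of its labels.

## 5 CONCLUSIONS

On finite models with repeatable queries, the two restrictions on weighted-MOCU learning have different costs. One-step look-ahead does not lower the supremum of attainable budget-free exponents, provided that the weighting is chosen for the model. Not knowing the budget can lower the exponent by any factor below four, and never by more than four. For binary classification with a positive tolerance, and for multi-class MOCU with ties, restarting with doubled budgets is therefore optimal in the worst case among all learners.

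The weighting (4) comes from an infinite-horizon optimization, so Theorems 1 and 2 describe what is statistically possible and do not provide a fast algorithm. The models of Theorem 3 grow as $\rho$ approaches four, and some of their label probabilities are very small. We have not determined the sharp factor when all label probabilities are bounded below by a fixed constant.

## REFERENCES

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

Y. Chen, S. H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. *AISTATS*, 2017.

L. A. Dalton and E. R. Dougherty. Optimal classifiers with minimum expected error within a Bayesian framework, Part I. *Pattern Recognition*, 2013.

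M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 1962.

K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. *NeurIPS*, 2010.

M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory*, 2009.

J. Komiyama, K. Jang, and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.

S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.

S. Nitinawarat, G. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 2013.

N. Roy and A. McCallum. Toward optimal active learning through sampling estimation of error reduction. *ICML*, 2001.

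S. J. Russell and S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.

R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 1973.

W. Tan, L. Du, and W. Buntine. Diversity enhanced active learning with strictly proper scoring rules. *NeurIPS*, 2021.

N. Vieille. Weak approachability. *Mathematics of Operations Research*, 1992.

B.-J. Yoon, X. Qian, and E. R. Dougherty. Quantifying the objective cost of uncertainty in complex dynamical systems. *IEEE Transactions on Signal Processing*, 2013.

G. Zhao, E. R. Dougherty, B.-J. Yoon, F. J. Alexander, and X. Qian. Uncertainty-aware active learning for optimal Bayesian classifier. *ICLR*, 2021a.

G. Zhao, E. R. Dougherty, B.-J. Yoon, F. J. Alexander, and X. Qian. Bayesian active learning by soft mean objective cost of uncertainty. *AISTATS*, 2021b.

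S. Zilberstein, F. Charpillet, and P. Chassaing. Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence*, 2003.

# Appendix

## A. PROOFS OF LEMMAS

**Proof of Lemma 1.** Extend $\mathcal M$ to nonnegative vectors by (1). The extension is concave, positively homogeneous, and nondecreasing in each coordinate. Let $P^\sigma_\theta(D)$ be the probability of a history $D$ under $\theta$ and $\sigma$. Then

$$R_t(\sigma,\pi)=\sum_{|D|=t}\mathcal M\big((\pi(\theta)P_\theta^\sigma(D))_{\theta\in\Theta}\big).\tag{12}$$

Thus $R_t(\sigma,\cdot)$ is concave, and $R_t(\sigma,\pi)\le R_t(\sigma)/\min_\theta\pi^0(\theta)$. Choosing $\sigma$ with $E(\sigma)>\ln\gamma$ shows that $\Phi_\gamma$ is bounded. It is concave because it is an infimum of sums of concave functions.

The term $t=0$ gives $\Phi_\gamma\ge\mathcal M$. If $\mathcal M(\pi)=0$, one classifier has zero cost on the support of $\pi$, so every term in (4) vanishes. Hence $\Phi_\gamma$ and $\mathcal M$ have the same zeros, and $\Phi_\gamma=w\mathcal M$ for a positive function $w$.

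Finally, a learner consists of a distribution for its first query and a continuation learner for each pair $(x,y)$. These finitely many continuations can be chosen separately. Taking the infimum over each of them, and then over the first query, gives (5). ∎

**Proof of Lemma 2.** The upper bound holds because $V_k\le T_k$ and $4T_k$ is an integer. For the lower bound, put

$$e_k=\max\{0,\tfrac12-V_k/T_k\},\qquad u_k=2e_k+\delta/4.$$

Then

$$T_{k+1}\ge(4-\delta)(\tfrac12-e_k)T_k\ge2(1-u_k)T_k,$$

so it suffices to prove $u_k\le4^{-m}/4$ for all $k$.

Let $B_k$ be the total length of the earlier rounds that returned the same classifier as round $k$. If $u_k\le1/4$, round $k+1$ has positive length and $V_{k+1}\ge T_{k+1}-T_k+B_{k+1}$. Also,

$$\frac{T_k}{T_{k+1}}-\frac12\le\frac{u_k}{2(1-u_k)}\le u_k.$$

Therefore

$$e_{k+1}\le\max\{0,\ u_k-B_{k+1}/T_{k+1}\}.\tag{13}$$

In particular, $u_{k+1}\le2u_k+\delta/4$.

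Suppose that $e_k=0$ and that the desired bound holds at all earlier indices, as is the case for $k=1$. Then

$$u_{k+l}\le(2^{l+1}-1)\delta/4\le4^{-m}/4\qquad(0\le l<m).$$

Two of the rounds $k,\dots,k+m$, say $i<j$, return the same classifier. Round $i$ has length at least $T_i/3$, and $T_j\le4^mT_i$. Thus $B_j/T_j\ge4^{-m}/3>u_{j-1}$, and (13) gives $e_j=0$. Repeating the argument from $j$ proves the bound at every index. ∎

**Proof of Lemma 3.** Let $\tau=\lfloor n/((d+1)b)\rfloor\ge1$. Starting at the root, query each coin of the current node $\tau$ times. Suppose coin $z$ shows $1$ exactly $\tau_z$ times, and move to the child with

$$a_z=\min\{d,\lfloor(d+1)\tau_z/\tau\rfloor\}.$$

This choice gives

$$\tau_z\ge\frac{a_z\tau}{d+1},\qquad\tau-\tau_z\ge\frac{(d-a_z)\tau}{d+1}.$$

Every hypothesis excluded by this child therefore has evidence at least $d\tau/(d+1)\ge\alpha n-1$. A leaf is reached after $(d+1)b\tau\le n$ queries, and the player passes for the remaining steps. ∎

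**Proof of Lemma 4.** Put $\bar\rho=4d/(d+1)$ and $L=\bar\rho d$, so that $(b-Q)\beta=1/L$ and $L<4d$. Write $N_t(z)$ for the number of queries of coin $z$ by time $t$. For a node $v$, write $N_t(v)$ for the sum of $N_t(z)$ over its own coins.

We will use the following fact. If $u$ is a child of $v$ and $z$ is a coin of $v$, then

$$u\text{ excludes a hypothesis }h=(z,y,a)\text{ with }\ell_t(h)\le N_t(z).\tag{14}$$

This is clear if $a_z\in\{0,d\}$. Otherwise its failure would give $N_t(z,1)>a_zN_t(z)/d$ and $N_t(z,0)>(d-a_z)N_t(z)/d$, and the sum of these inequalities is false.

*The adversary.* Initially no node is marked and no coin is locked. Unlocked coins answer $0$. After each step $t\ge n$ with $S_t\ge\beta t$, choose the first maximizing leaf in (7), in a fixed order. Its ancestors on levels $0,\dots,d$ form the *current path*. If this path contains an unmarked node, call $t$ a *marking time*. Denote the marking times by $t_0<t_1<\cdots$.

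At each of $t_0,\dots,t_Q$, mark all unmarked nodes of the current path. For each newly marked node $u$ other than the root, let $v$ be its parent, and take a least-queried unlocked coin $z$ of $v$. Choose $(z,y,a)$ as in (14), and lock $z$ so that it answers $1-y$ from then on. Break all ties in a fixed order. No marks or locks are added after $t_Q$.

Each marking time locks at most one coin of any node. Thus at least $b-Q$ coins of $v$ are unlocked when $z$ is chosen. If $u$ is marked at time $t_j$, one of its excluded hypotheses consequently has evidence at most $N_{t_j}(v)/(b-Q)$ at all later times.

Suppose, for a contradiction, that $S_t\ge\beta t$ throughout $[n,\Lambda n]$. Then $t_0=n$, and the following two statements hold for $t$ in this interval.

- **(P1)** Every node $v$ on the current path at time $t$ has $N_t(v)\ge t/L$. Indeed, by (14), each of its $b$ coins has been queried at least $\beta t$ times.
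- **(P2)** If a non-root node marked at $t_j\le t$ lies on the current path at time $t$, then its parent $v$ has $N_{t_j}(v)\ge(b-Q)\beta t=t/L$.

By (P2), a non-root node marked by time $t_k$ cannot be on the current path after time $Lt_k<4dt_k$. It follows inductively that $t_1,\dots,t_{Q+1}$ exist, with $t_{k+1}\le4dt_k$ and $t_{Q+1}\le\Lambda n$.

*Deadlines.* Put $s_k=t_k-1$. For $1\le k\le Q$, let $f_k\in\{1,\dots,d\}$ be the number of nodes marked at $t_k$. Ancestors of marked nodes are marked, so these nodes occupy exactly the levels $d-f_k+1,\dots,d$.

For $0\le k\le Q$ and $1\le i\le d$, define $D_k(i)=s_j$, where $j$ is the first index in $\{k+1,\dots,Q\}$ at which a node on level $i$ is marked. If there is no such index, take $j=Q+1$. A marking on one level comes with a marking on every deeper level, so $D_k(i)$ is nonincreasing in $i$. Define

$$I_k=\sum_{i=1}^dD_k(i),\qquad W_k=\frac1L\Big(I_k+\sum_{j=1}^kf_js_j\Big)>0.$$

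*Counting queries.* We claim that

$$s_k\ge W_k\qquad(0\le k\le Q).\tag{15}$$

Let $m_i(t)$ be the largest value of $N_t(v)$ among the level-$i$ nodes marked by time $t$.

Consider the level-$i$ node of the current path at time $D_k(i)$. It is marked by that time, and no level-$i$ node is marked in $(t_k,D_k(i)]$. Hence it and its parent were marked by time $t_k$, and (P2) gives

$$m_{i-1}(t_k)\ge D_k(i)/L\qquad(1\le i\le d).\tag{16}$$

Also $m_d(t_k)\ge1$ by (P1), because counts are integers.

Next let

$$Z(t)=\sum_{v\text{ marked by time }t}N_t(v)-\sum_{i=0}^dm_i(t).$$

We have $Z(t_0)=0$, and a query never decreases $Z$. Marking a level-$i$ node at time $t_j$, with $j\ge1$, increases $Z$ by the smaller of two numbers: the count of that node, and the largest count of a previously marked node on level $i$. Applying (P1) at times $t_j$ and $s_j$ shows that both are at least $s_j/L$. Therefore

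$$Z(t_k)\ge\frac1L\sum_{j=1}^kf_js_j.$$

Different nodes own different coins, so $t_k\ge Z(t_k)+\sum_{i=0}^dm_i(t_k)$. With (16), this gives $t_k\ge W_k+1$, which is (15).

*The potential.* Put $\varphi_k=I_k/(dW_k)$. Since $W_k\ge I_k/L$,

$$0<\varphi_k\le\bar\rho.\tag{17}$$

Fix $1\le k\le Q$ and let $A_k=\sum_{i>d-f_k}D_k(i)$. On the levels marked at $t_k$ we have $D_{k-1}(i)=s_k$, and on the other levels $D_{k-1}(i)=D_k(i)$. Hence

$$I_{k-1}=I_k-A_k+f_ks_k,\qquad W_{k-1}=W_k-A_k/L.$$

Write $f=f_k/d$ and $g=A_k/(dW_k)$. The sum $A_k$ contains the $f_k$ smallest terms of $I_k$, so $g\le f\varphi_k$. Also $1-g/\bar\rho=W_{k-1}/W_k\in(0,1]$. By (15),

$$\varphi_{k-1}\ge\frac{\varphi_k-g+f}{1-g/\bar\rho}.$$

Subtract $\varphi_k$, and use (17) together with $\varphi(1-\varphi/\bar\rho)\le\bar\rho/4$. This gives

$$\varphi_{k-1}-\varphi_k\ \ge\ \frac{f-g(1-\varphi_k/\bar\rho)}{1-g/\bar\rho}\ \ge\ \frac{f\,[1-\varphi_k(1-\varphi_k/\bar\rho)]}{1-g/\bar\rho}\ \ge\ f\Big(1-\frac{\bar\rho}4\Big)\ \ge\ \frac1{d(d+1)}.$$

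Summing over $k=1,\dots,Q$ yields $\varphi_0>Q/(d(d+1))=4$. This contradicts (17), since $\bar\rho<4$. ∎

**Proof of Lemma 5.** For (8), convert labels to bits by (R1) and play the strategy of Lemma 3. Return $\psi_v$ for a maximizing leaf $v$ in (7). The bound is trivial if $\alpha n\le1$, so assume $\alpha n>1$.

Let $h(\theta)=(z,y,a)$. By (R3), the output is bad for $\theta$ only if $\ell_n(z,y,a)\ge\alpha n-1$. This requires at least $k=\lceil a(\alpha n-1)/d\rceil$ steps at which $z$ is queried and shows $y$, which is impossible if $k>n$. Otherwise, a union bound over these steps and (R1) bound its probability by

$$\binom nk\big(2e^{-\lambda d/a}\big)^k\le4^ne^{-\lambda(\alpha n-1)}.$$

Since $r\le1$, (8) follows.

For (9), define a reference law $\widetilde P$ on histories as follows. The learner $\sigma$ chooses a query $x$. If $x$ is a coin, the adversary of Lemma 4 chooses a bit $y$. Otherwise the step counts as a pass and we set $y=0$. The learner then receives a label drawn from $q_{x,y}$.

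The adversary is deterministic, so its bits, and hence $\ell_t$ and $S_t$, are functions of the queries in the history. The probabilities with which $\sigma$ chooses its queries are the same under $\widetilde P$ and $P^\sigma_\theta$. Thus (R2) gives, for every history $D$ of length $t$,

$$P_\theta^\sigma(D)\ge\kappa^te^{-\lambda\ell_t(h(\theta))}\widetilde P(D).\tag{18}$$

Suppose that $S_t<\beta t$ on $D$, and let $\psi$ be any classifier. The leaf $v$ supplied by (R4) has some $h\in H(v)$ with $\ell_t(h)<\beta t$. By (R4), $\psi$ is bad for a parameter that maps to $h$. Then (18) gives

$$\sum_\theta\pi^0(\theta)P^\sigma_\theta(D)\,r(\theta,\psi)\ge c_0\kappa^te^{-\lambda\beta t}\widetilde P(D).$$

Minimizing over $\psi$ and summing as in (12),

$$R_t(\sigma)\ge c_0\kappa^te^{-\lambda\beta t}\,\widetilde P(S_t<\beta t).$$

By Lemma 4, the events $\{S_t<\beta t\}$ with $n\le t\le\Lambda n$ cover all histories of length $\Lambda n$. One of them has probability at least $1/(\Lambda n)\ge1/(\Lambda t)$, which proves (9). ∎

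## B. DETAILS OF THE BINARY CLASSIFICATION EXAMPLE IN SECTION 3.2

**Proof of Proposition 1.** Take $\Theta=\{\theta_0,\theta_1\}$ and $\mathcal X=\{x_1,x_2\}$, with a uniform prior and a uniform test distribution. The probabilities of label $1$ are as follows.

| | $x_1$ | $x_2$ |
|---|---|---|
| $\theta_0$ | $\xi^3$ | $1/3$ |
| $\theta_1$ | $\xi$ | $2/3$ |

Write $\zeta=\pi(\theta_1)$. Then $K(x_1,\pi)=0$ and $K(x_2,\pi)=\min\{\zeta,1-\zeta\}/3$. For sufficiently small $\zeta$, every one-step posterior $\zeta'$ is below $1/2$. Since $\mathbb E\zeta'=\zeta$, the acquisition function for (3) is then

$$U^w(x;\pi)=\frac c{18}\operatorname{Var}(\zeta')=\frac c{18}\,\zeta^2(1-\zeta)^2\sum_y\frac{\big(p(y|x,\theta_1)-p(y|x,\theta_0)\big)^2}{p(y|x)}.$$

As $\zeta\to0$, the sum tends to $(1-\xi^2)^2/(\xi(1-\xi^3))>1$ at $x_1$, and to $1/2$ at $x_2$. Hence there is $\zeta_0\in(0,1/2)$ such that every greedy learner queries $x_1$ whenever $0<\zeta<\zeta_0$.

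A label $0$ multiplies the odds of $\theta_1$ by $(1-\xi)/(1-\xi^3)$ at $x_1$ and by $1/2$ at $x_2$. Both factors are below one. There is therefore an $n_1$ such that, on every history containing only the label $0$, we have $\zeta<\zeta_0$ from step $n_1$ onward.

For $n\ge n_1$, the first $n$ labels are thus all $0$ with probability at least $3^{-n_1}(1-\xi)^n$ under $\theta_1$. On this event the OBC predicts $0$ at $x_2$ and has excess error $1/6$. Hence

$$R_n\ge\tfrac1{12}\,3^{-n_1}(1-\xi)^n,$$

and the exponent is at most $-\ln(1-\xi)$.

Under uniform random sampling, the pairs $(x,y)$ are independent and identically distributed given $\theta$. The Bhattacharyya coefficient between their two laws is at most $\frac12(1+2\sqrt2/3)<e^{-1/40}$. Applying $\min\{a,b\}\le\sqrt{ab}$ in (12) gives $R_n\le e^{-n/40}/12$. ∎
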